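# Technical Report on: Anchoring Sagittal Plane Templates with a Single Lateral Force

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greco and Koditschek [1] anchor a sagittal plane template in a spatial quadruped with three out-of-plane force channels. This report finds the least number of fixed channels needed in their rigid-body model, given ideal legs, footholds on a line, and knowledge of the template's motion. The answer is one if the template takes a step, and two if it does not. With unrestricted force, the lateral toe force alone puts every initial state exactly on the template's trajectory within two footfalls at different places. If the template keeps stepping recurrently, an arbitrarily small lateral force does so in finite time. For periodic stepping gaits whose pitch stays within 45° of a fixed angle, a sampled feedback using only this force makes the sagittal states stable and globally attracting.

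## I. Anchoring with One Force

An anchor must remove a robot's out-of-plane motion while leaving a planar template [3] free to run. The anchor of [1], [2] uses a lateral force to correct lateral position, and two components of the difference between the toe forces to correct roll and yaw. It discards as small the moments produced by lateral force and lateral offset. This report shows that those moments can replace both differential channels exactly when the robot takes a step.

Fix a world frame $e_x,e_y,e_z$ with $e_z$ pointing up, and take the mass to be 1. The center of mass is $(x,q,z)$, and $L$ is the angular momentum about it. As in [1], $R\in SO(3)$ takes world coordinates to body coordinates, $J(a)b=a\times b$, the body inertia is $I_B=\mathrm{diag}(I_1,I_2,I_3)$, and $M=R^TI_BR$. Assume each $I_i$ is less than the sum of the other two, as holds for any body that is not flat.

Time consists of flights and disjoint open *stances* $S_j$, finitely many in any bounded interval. During $S_j$ the toes rest at $c_je_x\pm we_y$, with $w>0$. The toe forces have sum $(u_x,u_y,u_z)$ and difference $d$, and they vanish in flight. With gravity $g>0$ and all cross terms retained, the equations of [1, Sec. II] are

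$$\ddot x=u_x,\qquad \ddot z=u_z-g,\qquad \dot L_y=(x-c_j)u_z-zu_x, \tag{1}$$

$$\ddot q=u_y,\qquad \dot L_x=zu_y-qu_z+wd_z,\qquad \dot L_z=(c_j-x)u_y+qu_x-wd_x, \tag{2}$$

$$\dot R=X_L(R),\qquad X_a(R):=-J(I_B^{-1}Ra)R. \tag{3}$$

The template chooses the footholds, the timing, and the forces $u_x,u_z$. These forces are bounded and continuous on each stance, with $u_z>0$. Give the template $\dot\phi:=L_y/I_2$ as its pitch rate, and the integral $\phi$ as its pitch. Then (1) is exactly the planar model, whatever happens outside the plane. Call its solution a *template motion*. The motion *takes a step* if two of its stances have different footholds $c_j$.

The remaining state is $(\xi,R)\in\mathbb R^4\times SO(3)$, where $\xi=(q,\dot q,L_x,L_z)$. A state is *sagittal* if $\xi=0$ and $Re_y=e_y$. It is *anchored* if, in addition, $R=e^{-\phi J(e_y)}$, so that the physical pitch equals the template's. An anchored state remains anchored under zero input.

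The anchoring input is $(u_y,d_x,d_z)$, taken to be smooth and compactly supported in the stances. Restrict its values to a fixed subspace $U\subset\mathbb R^3$, whose dimension counts the *channels*. The controller of [1] has $U=\mathbb R^3$.

**Theorem 1.** *Consider a template motion on $[0,T]$ with at least one stance. Every initial state can be anchored at time $T$ by an input with values in $U$ if and only if one of the following holds:*

*(a) the motion takes a step, and $u_y$ is not identically zero on $U$;*

*(b) the projection $(u_y,d_x):U\to\mathbb R^2$ is onto.*

*If both fail, the states that can be anchored have measure zero.*

One channel therefore needs two footfalls, and any two at different places are enough. Without a step, two channels are necessary and sufficient. The third channel is never needed.

Theorem 1 allows arbitrary toe forces, as does the analysis in [1]. The next result removes that assumption. A motion on $[0,\infty)$ *keeps stepping* if infinitely many disjoint time windows of it, translated in time and along $e_x$, converge to a template motion that takes a step. Convergence means two things:

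- $x,z,\dot x,\dot z,\dot\phi$ converge uniformly;
- each compact subinterval of a limiting stance eventually lies in a stance, and the foothold and $u_z$ converge uniformly on it.

Periodic stepping gaits qualify, as do motions that converge to them in this sense.

**Theorem 2.** *If the template motion keeps stepping, then for every $\varepsilon>0$ every initial state can be anchored in finite time with $d=0$ and $|u_y|\le\varepsilon u_z$.*

Each toe then carries exactly its planar normal load, and the required friction coefficient rises by at most $\varepsilon$. By contrast, the roll correction in [1] has to be scaled down to avoid lifting a toe. Since $d=0$, the result also covers a single point foot.

**Theorem 3.** *Suppose the template motion is periodic up to translation along $e_x$, takes a step, and satisfies $|\phi-\phi_0|\le\pi/4$ for a constant $\phi_0$. Set $d=0$.*

*(a) For every $\varepsilon>0$ there is a sampled state feedback with $|u_y|\le\varepsilon u_z$ that vanishes on the set of sagittal states, makes that set Lyapunov stable, and brings every state to it in finite time.*

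*(b) Suppose the motion is an exponentially stable limit cycle of a smooth hybrid template with transversal switching. Then a linear sampled feedback makes it a locally exponentially stable cycle of the spatial robot, even if the template reads the physical pitch in place of $\phi$.*

The role of angular momentum about the contact point is well known [4], [5], and Section I-A is an instance of it. Earlier point-foot controllers use foot placement with two hip torques [6], foot placement for a point mass over two steps [7], or several joint actuators near a nominal gait [8]. Kvalheim [9] embeds reduced dynamics globally under full actuation and gives obstructions for underactuated systems.

The closest global results concern spacecraft with few torques [10], [11]. They rest on the idea, going back to Lobry [12], that a volume-preserving drift can be overcome, and Section I-E uses the same idea. Here, however, one input must also cancel four unbounded lateral states. It cannot exert a pitch torque, and in Theorem 1 it has a fixed deadline. The deadline is met by a fast excursion, following Coron's return method [13].

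The argument runs in the following order. Section I-A treats $\xi$ and proves the lower bound. Section I-B finds inputs that change only the attitude. Sections I-C and I-D show that these inputs can move the attitude in all three directions, and Section I-E makes this global. Sections I-F and I-G complete Theorems 1 and 2. Section II proves Theorem 3.

### A. The Lateral State

The roll and yaw momenta about the world origin are
$$H_x=L_x+q\dot z-z\dot q,\qquad H_z=L_z+x\dot q-q\dot x.$$
By (1) and (2),
$$\dot H_x=-gq+wd_z,\qquad \dot H_z=c_ju_y-wd_x. \tag{4}$$
Define
$$C=\big(\dot q,\ \ q-t\dot q,\ \ H_x+gtq-\tfrac12gt^2\dot q,\ \ H_z\big).$$
At each time $C$ is an invertible linear function of $\xi$, and
$$\dot C=\big(u_y,\ \ -tu_y,\ \ wd_z-\tfrac12gt^2u_y,\ \ c_ju_y-wd_x\big). \tag{5}$$

**Lemma 1.** *Under (a) or (b) of Theorem 1, $\xi$ can be steered between any two values on $[0,T]$. Otherwise a nontrivial combination of $\dot q$ and $H_z$ is conserved under every input.*

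*Proof.* The attainable increments of $C$ form a subspace. It is proper exactly when some $\lambda\ne0$ satisfies $\lambda\cdot\dot C=0$ for every stance time and every input value in $U$.

If $u_y$ vanishes on $U$, then $\dot q$ is conserved. Otherwise the dependence of (5) on $t$ forces $\lambda_2=\lambda_3=0$. What remains is
$$(\lambda_1+\lambda_4c_j)u_y=\lambda_4wd_x\quad\text{on }U,\text{ for every }j.$$
A nonzero solution must have $\lambda_4\neq0$. It exists exactly when all the $c_j$ agree and $d_x$ is a multiple of $u_y$ on $U$. ∎

The conserved quantity vanishes at anchored states. This proves the necessity and measure-zero claims of Theorem 1. If (a) and (b) fail for all time and $x,\dot x$ stay bounded, the same quantity prevents even asymptotic convergence from almost every state.

Short steps carry a cost. Suppose $d=0$ and initially $q=\dot q=0$. Anchoring requires $\int u_y=0$ and $\int c_ju_y=-L_z(0)$. Subtracting the midpoint of the footholds from $c_j$ gives
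$$\int|u_y|\,dt\ \ge\ \frac{2|L_z(0)|}{\max_j c_j-\min_j c_j}.$$

### B. Inputs That Change Only the Attitude

Assume (a) or (b), and choose $(1,\beta_x,\beta_z)\in U$. For $h\in C_c^\infty(S_j)$, add $\dddot h\,(1,\beta_x,\beta_z)$ to the input. By (4), this adds

- $\dot h$ to $q$,
- $w\beta_z\ddot h-gh$ to $H_x$,
- $(c_j-w\beta_x)\ddot h$ to $H_z$.

Thus $\xi$ is unchanged outside the support of $h$. If $L^0$ is the angular momentum before the addition, the new one is
$$L=L^0+\ddot h\,n-\dot h\,\dot n-gh\,e_x,\qquad n=(z+w\beta_z,\ 0,\ c_j-w\beta_x-x). \tag{6}$$

The choices can be made so that $n_z(t_0)\ne0$ at some time $t_0$ in some stance. In case (b) this holds because $\beta_x$ is arbitrary. In case (a), suppose $n_z$ vanished on every stance. Then $\dot x=0$ in stance, and hence also in flight. So $x$ would be constant and all footholds would agree, which is a contradiction.

It follows that $e_x$ and $n(t_0)$ form a basis of the sagittal plane $e_y^\perp$.

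### C. The Brackets of $X_a$

The field $X_a$ describes a free rigid body with angular momentum $a$. It is analytic in $R$ and linear in $a$.

**Lemma 2.** *Each $X_a$ preserves Haar volume. If $b,n$ is a basis of $e_y^\perp$, then the iterated brackets of $X_b,X_n$ of length at least three span the tangent space at every point of $SO(3)$.*

*Proof.* Number the coordinate vectors $e_1,e_2,e_3$. The fields $E_i=-J(e_i)R$ preserve Haar volume. We have $X_a=\sum_i f_iE_i$ with $f_i=e_i\cdot Ra/I_i$, and $E_if_i=0$. Hence $X_a$ is divergence free.

Say that a field $-J(\Omega(R))R$ has *body velocity* $\Omega$. If $X,Y$ have body velocities $\Omega,\Upsilon$, then $Y(Ra)=Ra\times\Upsilon$, and $[X,Y]$ has body velocity
$$X\Upsilon-Y\Omega+\Omega\times\Upsilon. \tag{7}$$
For $X=X_a$ and $Y=X_b$, multiplying (7) by $I_B$ gives
$$I_B\Upsilon\times\Omega-I_B\Omega\times\Upsilon+I_B(\Omega\times\Upsilon)=(2I_B-\mathrm{tr}\,I_B)(\Omega\times\Upsilon).$$
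Since $\Omega\times\Upsilon=I_BR(a\times b)/\det I_B$, it follows that pointwise
$$[X_a,X_b]=-X_{K(a\times b)},\qquad K=\frac{(\mathrm{tr}\,M-2M)M}{\det M}.$$
The triangle inequalities make $K$ positive definite. For independent $a,b$, the vector $K(a\times b)$ therefore lies outside their plane. So $X_{e_x}$, $X_{e_z}$ and their bracket span everywhere. By Chow's theorem, the flows of these two fields connect any two attitudes.

Let $V(R)$ be the span at $R$ of the brackets of length at least three. By linearity it does not depend on the basis, so use $e_x,e_z$. Let $X$ be either generator, let $Y$ be such a bracket, and let $\lambda$ annihilate $V(R)$. The analytic function
$$\sigma\mapsto\lambda\big(((e^{\sigma X})^*Y)(R)\big)$$
has derivatives $\lambda(\mathrm{ad}_X^kY)=0$ at $\sigma=0$, so it vanishes identically. Both flows thus preserve $V$, and $\dim V$ is constant. It suffices to compute $V$ at the identity.

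Take $X=I_1X_{e_x}$. Its orbit through the identity is $e^{-\sigma J(e_x)}$, with body velocity $e_x$. By (7), $\mathrm{ad}_X$ acts on body velocities along this orbit as
$$A=\frac{d}{d\sigma}+Z,\qquad Z=(1-I_1I_B^{-1})J(e_x).$$
On $e_x^\perp$ we have $Z^2=-\nu$, where $\nu=(1-I_1/I_2)(1-I_1/I_3)$.

The body velocity $\Upsilon$ of $Y=X_{e_z}$ along the orbit lies in $e_x^\perp$ and satisfies $\Upsilon''=-\Upsilon$. On such functions $A^2+1+\nu=2Z\,d/d\sigma$. Squaring gives
$$A^4+2(1+\nu)A^2+(1-\nu)^2=0. \tag{8}$$
The constant term is nonzero, because
$$1-\nu=\frac{I_1(I_2+I_3-I_1)}{I_2I_3}>0.$$
At the identity, $Y$ is therefore a combination of $\mathrm{ad}_X^2Y$ and $\mathrm{ad}_X^4Y$. Likewise $[X,Y]$ is a combination of $\mathrm{ad}_X^3Y$ and $\mathrm{ad}_X^5Y$. Both belong to $V$. Exchanging the roles of $e_x$ and $e_z$ puts $X_{e_x}$ in $V$ as well, and these three vectors span. ∎

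### D. A Maneuver of Full Rank

Fix a basis $b,n$ of $e_y^\perp$. For $\eta\in C_c^\infty(0,1)$, let $\Theta_\eta$ be the time-one map of
$$\frac{dR}{d\sigma}=X_b(R)+\eta''(\sigma)X_n(R). \tag{9}$$
This system will arise as a fast limit of (6).

**Lemma 3.** *For every $R$, each of the maps $\eta\mapsto\Theta_\eta(R)$ and $\eta\mapsto\Theta_\eta^{-1}(R)$ has a derivative of rank three at some $\eta$.*

*Proof.* On $\mathbb R^3\times SO(3)$, with coordinates $(\sigma,\eta_0,\eta_1,R)$, consider the system $F+\alpha G$ with control $\alpha$, where
$$F=\partial_\sigma+\eta_1\partial_{\eta_0}+X_b,\qquad G=\partial_{\eta_1}+X_n.$$
Here $[G,F]=\partial_{\eta_0}+[X_n,X_b]$, and all longer brackets equal the corresponding brackets of $X_b,X_n$. By Lemma 2, the pair $\{F,F+G\}$ is bracket generating.

Krener's theorem [14] states the following for a bracket-generating family on an $m$-manifold. From any point, one can follow $m$ members of the family for arbitrarily small positive durations so that the endpoint has rank $m$ as a function of those durations. Apply it from $(0,0,0,R)$. This gives a control $\alpha$ with six constant pieces and total duration $\sigma_*<1$.

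At this control, the endpoint $(\eta_0,\eta_1,R)$ at the fixed time $\sigma_*$ has rank five as a function of $\alpha\in L^1$. Suppose not, and take a nonzero covector $\lambda$, with no $d\sigma$ component, that annihilates all control variations. Transport $\lambda$ along the trajectory. A variation $\delta\alpha$ contributes $\int\lambda(G)\,\delta\alpha$, so $\lambda(G)\equiv0$. The quantity $\lambda(F+\alpha G)=\lambda(F)$ is constant on each piece and continuous, so it equals a single constant $\kappa$. Then $\lambda-\kappa\,d\sigma$ is nonzero and annihilates all six duration variations, a contradiction.

Rank five is an open condition in $L^1$. By density, the control and the variations can be taken in $C_c^\infty(0,\sigma_*)$. Extend the control by a function in $C_c^\infty(\sigma_*,1)$ so that $\eta_0(1)=\eta_1(1)=0$. The additional flow is a diffeomorphism, so the rank remains five.

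Now $\alpha=\eta''$ with $\eta\in C_c^\infty(0,1)$. The variations that fix $\eta_0(1)$ and $\eta_1(1)$ are also second derivatives of such functions. By the rank condition, they move $R$ in all three directions.

Finally, $\Theta_\eta^{-1}$ is the time-one map of (9) for the basis $-b,-n$ and the function $\eta(1-\sigma)$. The same argument applies to it. ∎

### E. Volume Growth

Give $SO(3)$ a bi-invariant metric, and normalize its volume to 1. Call a family $\mathcal F$ of volume-preserving diffeomorphisms *$\rho$-spreading* if both $\mathcal F$ and its family of inverses have the following property. For every open ball $O$ of radius $\rho$ there is a member $f$ such that each point of $O$ is sent to each point of $f(O)$ by some member of the family.

**Lemma 4.** *Let $\Theta_\eta$ be volume-preserving diffeomorphisms that depend smoothly on a parameter in an open subset of a vector space and satisfy the conclusion of Lemma 3. There are $\rho>0$ and a compact, finite-dimensional parameter set $\mathcal K$ with the following property. Every continuous volume-preserving family $(\widetilde\Theta_\eta)_{\eta\in\mathcal K}$ that is uniformly close enough to $(\Theta_\eta)_{\eta\in\mathcal K}$ is $\rho$-spreading.*

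*Proof.* Fix $R_0$ and a parameter $\eta_0$ of rank three. There is a closed three-dimensional ball $\mathcal D$ of parameters, centered at $\eta_0$, that the map
$$\psi(\eta)=\Theta_{\eta_0}^{-1}\Theta_\eta(R_0)$$
embeds onto a neighborhood of $R_0$. By Brouwer degree, every continuous map on $\mathcal D$ uniformly close to $\psi$ covers a fixed neighborhood $O'$ of $R_0$.

This applies to $\eta\mapsto\widetilde\Theta_{\eta_0}^{-1}\widetilde\Theta_\eta(R)$ when $R$ lies in a small neighborhood $O\subset O'$ and $\widetilde\Theta$ is close to $\Theta$. Thus every point of $O$ can be sent to every point of $\widetilde\Theta_{\eta_0}(O)$. The property passes to subsets of $O$.

Cover $SO(3)$ by finitely many such neighborhoods, and do the same for the inverses. Choose $\rho$ so that every ball of radius $\rho$ lies in a member of each cover. Let $\mathcal K$ be the union of the balls $\mathcal D$ used. ∎

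**Lemma 5.** *For each $\rho>0$ there is an $N$ such that any attitude can be sent to any other by applying one member from each of any $N$ given $\rho$-spreading families, in order. This remains true if fixed volume-preserving diffeomorphisms are inserted before, between or after them.*

*Proof.* Cover $SO(3)$ by balls $O_1,\dots,O_k$ of radius $\rho$. Choose $\delta>0$ smaller than $1/(2k)$ and smaller than the volume of every nonempty $O_i\cap O_l$.

After one family, the points reachable from a given attitude include a nonempty open set. Suppose an open set $\mathcal A$ is reachable and meets $O_i$. After the next family, the open set $f(\mathcal A\cup O_i)$ is reachable for some member $f$. Its volume is
$$\mathrm{vol}(\mathcal A)+\mathrm{vol}(O_i\setminus\mathcal A).$$

Suppose this gain is less than $\delta$ for every ball that meets $\mathcal A$. Then $\mathcal A$ also meets every ball that overlaps one of them. By connectedness it meets all the balls, so $\mathrm{vol}(\mathcal A)>1-k\delta>1/2$.

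The volume therefore grows by at least $\delta$ per family until it exceeds $1/2$. This takes at most $N_0=\lceil1/\delta\rceil+1$ families, and the inserted maps do not affect it. The same argument runs backward from the target. Two sets of volume greater than $1/2$ intersect, so $N=2N_0$ suffices. ∎

### F. Anchoring in Two Footfalls

**Lemma 6.** *Let $S$ be a bounded open interval. On its closure, let $L^0$ be continuous and let $n$ be a $C^1$ curve in $e_y^\perp$, with $n_z(t_0)\ne0$ for some $t_0\in S$. Let $\Gamma_h$ carry the attitude across $S$ under (3), with $L=L^0+\ddot hn-\dot h\dot n-ghe_x$. There is a finite-dimensional space $E\subset C_c^\infty(S)$ such that, for any $R,R'$, some $h\in E$ gives $\Gamma_h(R)=R'$.*

*Proof.* Apply Lemmas 3 and 4 to (9) with the basis $e_x,n(t_0)$, obtaining $\rho$ and $\mathcal K$. Take $N$ from Lemma 5. Choose $\chi\in C_c^\infty(S)$ equal to 1 near $t_0$. For large $\Lambda$ and $\eta_1,\dots,\eta_N\in\mathcal K$, set
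$$h(t)=-\frac{\Lambda}{g}\chi(t)+\frac1\Lambda\sum_{i=1}^N\eta_i\big(\Lambda(t-t_0)-i+1\big). \tag{10}$$
The first term uses the moment of gravity to create a large roll momentum and later remove it. The second term acts in $N$ consecutive windows of length $1/\Lambda$, all lying where $\chi=1$.

In window $i$, use the time $\sigma=\Lambda(t-t_0)-i+1\in[0,1]$. Then $dR/d\sigma=X_{L/\Lambda}(R)$, and
$$\frac L\Lambda=e_x+\eta_i''(\sigma)\,n(t_0)+O(1/\Lambda)$$
uniformly over $\mathcal K$. By Gronwall's inequality, the maps across this window converge uniformly to $\Theta_{\eta_i}$. They preserve volume by Lemma 2. Fix $\Lambda$ large enough that all $N$ families are $\rho$-spreading.

Before and after the windows, $h$ does not depend on the $\eta_i$. Those portions contribute two fixed volume-preserving diffeomorphisms. Lemma 5 now connects any $R$ to any $R'$. Take $E$ to be the span of the functions (10), which is finite dimensional. ∎

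To finish Theorem 1, use Lemma 1 to choose an input that gives $\xi(T)=0$. Let $L^0$ be the resulting momentum, and select the stance found in Section I-B.

The chosen input determines the attitude at the start of that stance. It also determines which attitude at the end of the stance would evolve to $e^{-\phi(T)J(e_y)}$. Lemma 6 supplies an $h$ joining these two attitudes. Adding the corresponding input leaves $\xi(T)=0$, so the state is anchored. ∎

### G. Anchoring with Small Forces

Set $d=0$. Theorem 2 is proved by first canceling $\xi$ and then correcting the attitude.

The first stage is the usual separation argument for bounded linear control [15]. The increments of $C$ attainable in finite time with $|u_y|\le\varepsilon u_z$ form a symmetric convex set. If this set is not $\mathbb R^4$, some nonzero linear functional $\lambda$ is bounded on it. By (5),
$$\sum_j\int_{S_j}u_z\,|p_\lambda|\,dt<\infty,\qquad p_\lambda=\lambda_1-\lambda_2t-\tfrac12\lambda_3gt^2+\lambda_4c_j. \tag{11}$$

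Express $p_\lambda$ in the translated time and position of the $i$-th recurring window. It keeps the same form, with a new coefficient vector $\lambda^{(i)}$. Translation preserves $\lambda_3$ and $\lambda_4$. It preserves $\lambda_2$ if $\lambda_3=0$, and it preserves $\lambda_1$ if the other three coefficients vanish. Hence $|\lambda^{(i)}|$ is bounded away from zero.

In the limiting motion, choose compact intervals inside two stances with different footholds. The integral of $u_z|p_\lambda|$ over them is a norm on $\lambda$. By convergence, every sufficiently late window contributes at least a fixed positive amount to (11). This contradiction shows that $\xi$ can be brought to zero in finite time. Under zero input it then stays zero.

For the second stage, choose an interval $S$ whose closure lies in a stance of the limiting motion and on which $n_z$ is not identically zero. Apply Lemma 6 with $L^0=I_2\dot\phi\,e_y$. For each $R$, both $h\mapsto\Gamma_h(R)$ and $h\mapsto\Gamma_h^{-1}(R)$ map $E$ onto $SO(3)$. By Sard's theorem, each has rank three somewhere.

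These maps are real analytic on $E$, because the differential equation is polynomial in $R$ and in the coordinates of $h$, with coefficients continuous in time. Their rank is therefore three on a dense set. In particular, the hypothesis of Lemma 4 holds on the open set
$$\Big\{h\in E:\ \max|\dddot h|<\tfrac{\varepsilon}{2}\min_{\overline S}u_z\Big\}.$$

Take the resulting $\rho$ and $\mathcal K$. In every sufficiently late window, the inputs from $\mathcal K$ satisfy $|u_y|\le\varepsilon u_z$. Their attitude maps converge uniformly to those of the limiting motion, so they form $\rho$-spreading families. Use $N$ such windows, with zero input between them. Lemma 5 reaches the template's attitude at the end of the last one, where again $\xi=0$. ∎

Any neighborhood of zero in $E$ would serve in the second stage. If $\xi=0$ initially, the lateral displacement $q=\dot h$ can thus also be kept arbitrarily small, whatever the initial attitude.

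## II. Further Implementation Details

This section proves Theorem 3. Put the time origin at a touchdown, and choose a period $T$ long enough to contain a step. Equations (2) and (3) then have $T$-periodic coefficients. Under zero input, the sagittal states form a circle $\Sigma$ of fixed points of the period map.

Linearize about any one of them. Its physical pitch differs from $\phi$ by a constant, which can be absorbed into $\phi$ and $\phi_0$. Let $\theta$ be the component of $Re_y$ in $e_y^\perp$, and put
$$\mu=(L_x,L_z),\qquad D=\mathrm{diag}(I_1,I_3),\qquad J_0=J(e_y)|_{e_y^\perp}.$$
Since $\frac{d}{dt}Re_y=Re_y\times I_B^{-1}RL$, to first order
$$\dot\theta=\dot\phi\,J_0(I_2D^{-1}-1)\theta+J_0D^{-1}e^{-\phi J_0}\mu.$$
Define
$$B=(I_2-D)J_0D^{-1}=\begin{bmatrix}0&(I_2-I_1)/I_3\\ (I_3-I_2)/I_1&0\end{bmatrix}.$$
The substitution $\theta=J_0D^{-1}e^{\phi B}\vartheta$ gives
$$\dot\vartheta=e^{-\phi B}e^{-\phi J_0}\mu. \tag{12}$$

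The matrix $W=\int_0^Te^{-\phi B}e^{-\phi J_0}\,dt$ is invertible. To see this, note that $\|B\|<1$ by the triangle inequalities. For $|\delta|\le\pi/4$, the matrix $e^{-\delta B}e^{-\delta J_0}$ turns every nonzero vector through an angle at most $(1+\|B\|)|\delta|<\pi/2$. Its quadratic form is therefore positive. Taking $\delta=\phi-\phi_0$ and integrating shows that $e^{\phi_0B}We^{\phi_0J_0}$ has a positive quadratic form, which proves invertibility.

Let $A$ be the zero-input period map of (2) and (12). In the coordinates $(\dot q,q,\mu,\vartheta)$ it is triangular with unit diagonal. Suppose this six-dimensional system is not controllable in six periods. Then some covector $\lambda\ne0$ satisfies $\lambda A=\lambda$ and annihilates every one-period input increment. But
$$(A-1)(0,0,\mu,0)=(0,0,0,W\mu),$$
so $\lambda$ has no $\vartheta$ component. Lemma 1 then gives $\lambda=0$, a contradiction. The linearization transverse to $\Sigma$ is thus controllable in time $6T$.

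For part (a), sample the state every $6T$. By compactness, one finite-dimensional space of inputs provides this controllability at every point of $\Sigma$. Near $\Sigma$, seek an input orthogonal to the kernel of the linearized input map at the nearest point of $\Sigma$. The implicit function theorem gives a smooth choice that vanishes on $\Sigma$ and lands exactly on $\Sigma$ at the next sample.

Use this choice on an open neighborhood $\mathcal N$ small enough that $|u_y|\le\varepsilon u_z$. During that one interval the distance from the sagittal states is at most a constant times its initial value, and afterward it is zero. This proves Lyapunov stability.

Outside $\mathcal N$, use the standard passage from controllability to sampled feedback (compare [16]). For each state, consider the least number of sampling intervals needed to reach $\mathcal N$ under the force bound. Theorem 2 makes this number finite. Apply the first interval of an input that attains it. The number falls by one at each sample, so every state reaches $\mathcal N$ and then $\Sigma$.

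For part (b), the template has a smooth return map modulo translation along $e_x$. In space, let it read any smooth extensions of the physical pitch and pitch rate. At every sixth return, select an input depending linearly on $(\xi,\theta)$ that cancels the transverse linearization. These inputs are supported inside the nominal stances, so they remain inside the stances of nearby trajectories.

The sagittal states are invariant, so the derivative of the six-fold return map is block triangular. One diagonal block belongs to the planar template and is stable. The transverse coordinates are continuous across switches, and their velocities vanish on sagittal states. Changes in the sagittal motion and in the switching times therefore affect them only at second order. The other diagonal block is thus the controlled linearization above, which is zero. All multipliers lie inside the unit circle. ∎

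## III. Assumptions

1. The torso is a single rigid body that is not flat, and its principal axes are the body axes.
2. As in [1], the legs are massless, and collisions and kinematic singularities are ignored. The legs can always reach the template's footholds.
3. The ground is flat and all toe midpoints lie on one line, so the anchor gets no help from lateral foot placement. The lower bound concerns this setting and a fixed subspace $U$. It counts force channels rather than motors.
4. The anchor knows the inertia and the template's future motion. The controller of [1] needs neither, and its conjectured convergence for arbitrary templates is neither used nor settled here.
5. The global results give the template the integrated pitch $\phi$.
   - In Theorems 1 and 2, this equals the physical pitch once the state is anchored.
   - In Theorem 3(a), a constant offset may remain, and the feedback may be discontinuous away from the sagittal states.
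   - For a template that reads the physical pitch, only the local result of Theorem 3(b) is claimed.
6. The maneuver in Theorem 1 may use large forces and fast rotations. Theorem 2 limits the force but gives no explicit bound on the recovery time. The 45° condition in Theorem 3 is sufficient and is not claimed to be necessary.
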